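# A Theory of How Fine-Tuning Selects Pretrained Features in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained network holds many features, and a downstream task often needs only a few. In diagonal linear networks, a suitable initialization lets fine-tuning find these few from little data. For nonlinear networks, the evidence for this effect has come from simulations and surrogate penalties. Here we prove it for fully connected two-layer ReLU networks in which every weight is trained by gradient flow. On a class of classification tasks determined by $k$ of $M$ pretrained features, fine-tuning generalizes from $O(k\log M)$ examples, provided that the scale of the pretrained weights lies in an explicit window. In a Gaussian model with input dimension $D$, we prove that both edges of the window are sharp. The window opens at $D=M^{2+\sqrt2}$. The test error tends to zero inside it and to chance on either side, while kernel methods need nearly $M$ examples. The relative scale of the layers before pretraining determines where the network lands. The mechanism differs from that of diagonal networks: selection is driven by activation patterns, and the hidden weights barely move in relative terms.

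## 1. Introduction

Pretraining followed by fine-tuning (PT+FT) is most valuable when the downstream task has few labels. There may then be far more pretrained features than examples. To generalize, fine-tuning has to preserve these features and also choose among them.

Lippl and Lindsey (2024) called this behavior *nested feature selection*. Anguita et al. (2026) located it within a phase portrait of PT+FT in diagonal linear networks, as the *rich, pretraining-dependent regime*, and identified the relative scale of the layers as a way to reach it. They supported the picture with experiments on deep networks and left a nonlinear theory for future work.

There is a reason to doubt that the picture carries over. A neuron in a diagonal network can only rescale its feature, whereas a fully connected neuron can rotate it. With few examples in high dimension, most of the gradient points in directions that memorize the training set. Leaving the lazy regime might therefore destroy the features before any of them is selected.

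We show that selection and destruction occur at different scales, and we compute both.

**Specific Contributions.**

- We prove that unregularized fine-tuning of a ReLU network converges, selects the relevant pretrained features, and generalizes from a sample that is logarithmic in the width (Section 4.1).
- We show that this is an exponential improvement over standard linear probing, fixed kernels, and the same network without its nonlinearity (Section 4.2).
- We derive the phase portrait of a Gaussian model with exact exponents. It includes a rich regime that preserves the features but cannot choose among them. Below $D=M^{2+\sqrt2}$, even optimal early stopping fails (Section 5.1).
- We connect these regimes to the pretraining initialization. Over a range of dimensions, balanced pretraining leads to chance performance and a negative relative scale leads to vanishing error (Section 5.2).

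## 2. Related Work

**Fine-Tuning in Diagonal Networks.** Building on Woodworth et al. (2020) and Azulay et al. (2021), Lippl and Lindsey (2024) and Anguita et al. (2026) derived the implicit bias of PT+FT in diagonal networks. For ReLU networks, the former studied an explicit penalty as a proxy for gradient descent. Declèves et al. (2026) proved recovery guarantees for diagonal networks, with sample sizes that grow at least linearly in the size of the pretrained support.

**Fine-Tuning in Dense Networks.** Kumar et al. (2022) showed that fine-tuning distorts the features of linear networks. Chua et al. (2021) separated adapted from frozen representations, and Dayi and Chen (2024) analyzed rank-one updates. Boursier and Flammarion (2026) proved that two-timescale fine-tuning of a ReLU network learns one new feature from $O(D)$ examples. Our question is how fine-tuning chooses among features that are already present, using far fewer examples than either the width or the dimension. To our knowledge, no such guarantee was known for gradient flow on a fully connected nonlinear network.

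**ReLU Dynamics on Orthogonal Data.** Maennel et al. (2018) described the greedy growth of neurons from small initialization. Boursier et al. (2022) and Town et al. (2026) analyzed it for orthogonal inputs. The idea that a neuron's activation pattern sets its growth rate comes from this work. Those analyses concern the training set at vanishing initialization, and in our model that limit erases pretraining. We need estimates at a finite scale, for growing width and nonorthogonal inputs, that also control the network on test points.

**Attribute-Efficient Learning.** Greedy set cover learns from samples logarithmic in the number of attributes (Haussler, 1988). Rotation-invariant learners cannot do so (Ng, 2004), and kernels obey dimension lower bounds (Kamath et al., 2020). In our setting, pretraining breaks the rotational symmetry and gradient flow finds the cover.

## 3. Theoretical Setup

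### 3.1. Network Architecture

We study the network
$$f(x)=\sum_{j=1}^M v_j\,\sigma(w_j\cdot x),\qquad \sigma(z)=\max(z,0),\qquad x\in\mathbb R^D .$$

### 3.2. Network Training

**Initialization.** Pretraining supplies hidden weights $w_j(0)=\varepsilon u_j$. We normalize $u_j$ so that the *feature* $g_j(x)=u_j\cdot x$ is of order one, and call $\varepsilon$ the **inherited scale**. A feature *fires* when $g_j(x)>0$. The readout is reset to $v_j(0)=0$, which is the case $\gamma_{FT}=0$ of Anguita et al.

**Fine-tuning.** We draw $N$ independent examples $(x_i,y_i)$ with $y_i\in\{\pm1\}$. Both layers follow gradient flow on the squared hinge loss $\frac12\sum_i r_i^2$, where $r_i=\max(1-y_if(x_i),0)$:
$$\dot v_j=\sum_i y_ir_i\,\sigma(w_j\cdot x_i),\qquad \dot w_j=v_j\sum_i y_ir_is_{ji}\,x_i. \tag{1}$$
The gate $s_{ji}$ equals $1$ when $w_j\cdot x_i>0$, equals $0$ when $w_j\cdot x_i<0$, and takes any value in $[0,1]$ otherwise. This differential inclusion has global, absolutely continuous solutions. Our statements hold for all of them simultaneously.

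### 3.3. Data Generative Model

**Assumption 3.1.** For a constant $K$ and an independent copy $x'$ of $x$,
$$\mathbb E(\|x\|^2-1)^2\le K/D,\qquad \mathbb E(x\cdot x')^2\le K/D .$$
Each feature satisfies $\mathbb E e^{g_j^2/K}\le2$ and $\mathbb P(|g_j|\le s)\le Ks$ for all $s>0$. The covariance matrix of $(\sigma(g_j))_{j\le M}$ has operator norm at most $K$.

**Definition 3.2.** A task is *$(p,q)$-nested with defect $\nu$* if there are a set $S$ of $k$ *relevant* features and signs $(o_j)_{j\in S}$ such that:

1. Outside an event of probability $\nu$, some relevant feature fires, and every relevant feature that fires has $o_j=y$.
2. Each $j\in S$ is the only relevant feature that fires with probability at least $p$.
3. Each $j\notin S$ satisfies $\mathbb P(g_j>0,\ y=o)\le qp$ for both $o=\pm1$.

Thus each class is a union of relevant features. These may overlap, and irrelevant features may be correlated with the label. Two examples satisfy both definitions with $q=\frac12$ and $\nu=0$.

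**Attribute model.** There are $M/k$ independent attributes, each uniform on $k$ values. The vector $z\in\{\pm1\}^M$ marks the values taken by $+1$. Let $x=(z,\xi)/\sqrt D$, with $\xi$ standard Gaussian and $D\ge M^2$, and let $g_j=z_j$. The label is an unknown balanced function of an unknown attribute. Here $p=1/k$.

**Gaussian model.** Let $x\sim\mathcal N(0,I/D)$ and $M=2m$. The features are $g_{\pm l}(x)=\pm\sqrt D\,x^{(l)}$ for $l\le m$, and $y=\operatorname{sign}g_1$. Here $S=\{\pm1\}$ and $p=\frac12$.

We measure generalization by the classification error at the best decision threshold,
$$\mathcal E(f)=\inf_{\theta\in\mathbb R}\mathbb P\big(\operatorname{sign}(f(x)-\theta)\ne y\big),$$
with $\operatorname{sign}0=-1$. We also give a condition under which $\theta=0$ suffices.

## 4. Theoretical Characterization of Feature Selection in Fine-Tuning

### 4.1. Implicit Bias and Generalization Error

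**Theorem 4.1 (Feature selection).** *Fix $K$, $q\in(0,1)$ and $\varrho\in(\sqrt q,1)$. There is a constant $C$ with the following property. Suppose Assumption 3.1 holds, $M\ge2$, the task is $(p,q)$-nested with defect at most $N^{-2}$, and*
$$N\ge\frac{C\log M}{p},\qquad \frac{N^{18}}{D}\le\varepsilon^2\le\big(N^{18}M\big)^{-1/(1-\varrho)}. \tag{2}$$
*Then, with probability at least $1-C/N-1/M$, fine-tuning converges to a network with zero training loss. Its readout satisfies*
$$1\le o_jv_j\le\sqrt N\quad(j\in S),\qquad \sum_{j\notin S}v_j^2\le CN^{-6}.$$
*For some $\theta\in\mathbb R$,*
$$\Big\|\frac{f-\theta}{\varepsilon}-\sum_{j\in S}v_j\,\sigma(g_j)\Big\|_{L^2}\le CN^{-3}, \tag{3}$$
*and $\operatorname{sign}(f-\theta)$ has error at most $C/N$. If the upper bound on $\varepsilon^2$ holds with $M^2$ in place of $M$, one can take $\theta=0$.*

*Proof.* A neuron that fires on $n$ unfitted examples of one class grows at rate about $\sqrt n$. The relevant neurons therefore reach order one while the others are still at most about $\varepsilon^{1-\varrho}$. The residuals then decay fast enough that the others gain only a constant factor. The lower bound on $\varepsilon$ makes the change in the hidden weights negligible on test points. Appendix B gives the details. ∎

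In the attribute model, $O(k\log M)$ examples suffice. The theorem uses no penalty, early stopping or layerwise learning rate, and it does not depend on how the features were obtained. We have not optimized the powers of $N$.

### 4.2. Comparison With Fixed Features

The next bound is a standard dimension argument (see Kamath et al., 2020).

**Proposition 4.2.** *In the Gaussian model, consider the $m$ tasks $y^{(l)}=\operatorname{sign}g_l$. Suppose a learner's output lies in a function space of dimension $d$ that may depend on the training inputs but not on their labels. Then its error, averaged over the tasks, is at least*
$$\frac12-\sqrt{\frac{(d+1)\log(m+1)}{2m}}.$$

*Proof.* Fix the training inputs and the $m$ thresholds. By Sauer's lemma, the vector $\hat y(x)\in\{\pm1\}^m$ of predictions takes at most $(m+1)^{d+1}$ values. The vector of labels is uniform on $\{\pm1\}^m$. The sub-Gaussian maximal inequality bounds their expected inner product by $\sqrt{2m(d+1)\log(m+1)}$. ∎

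Kernel methods have $d\le N$, including linear probes trained with a ridge penalty or by gradient flow from zero. Fine-tuning with the identity activation has $d\le2N$: the readout stays in $\operatorname{span}\{W(0)x_i\}$, so the predictor stays in $\operatorname{span}\{W(0)^\top W(0)x_i,\ x_i\}$. All of these need $\Omega(M/\log M)$ examples, against $O(\log M)$ in Theorem 4.1.

## 5. Understanding Learning Regimes in ReLU Fine-Tuning

### 5.1. Phase Portrait of the Learning Regimes

We now show that the window (2) has the correct exponents. In the Gaussian model, let $D\to\infty$ with
$$M=D^{\mu+o(1)},\qquad \varepsilon^2=D^{-a+o(1)},\qquad N=D^{o(1)},\qquad N/\log D\to\infty,$$
where $\mu\in(0,1)$ and $a\in\mathbb R$ are fixed. Write $f_t$ for the network at time $t$, and set
$$a_*=(2+\sqrt2)\,\mu .$$

**Theorem 5.1 (Phase portrait).** *The following limits hold in probability.*

*(a) If $a_*<a<1$, fine-tuning converges and $\mathcal E(f_\infty)\to0$.*

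*(b) If $a<a_*$ and $a\neq\mu$, then $\inf_{t\ge0}\mathcal E(f_t)\to\frac12$.*

*(c) If $a>1$, then $\liminf_{t\to\infty}\mathcal E(f_t)\to\frac12$.*

*(d) If $a_*>1$, then $\inf_{t\ge0}\mathcal E(f_t)\to\frac12$ for every $a\ne\mu$.*

*Proof.* For (a), apply Theorem 4.1 with $\varrho>1/\sqrt2$ chosen so that $\mu/(1-\varrho)<a$. The other parts are proved in Appendix C. ∎

The exponent has a simple origin. A relevant neuron fires on $N/2$ examples of its class, and an irrelevant one on $N/4$. When the first has grown by a factor $G$, the second has grown by $G^{1/\sqrt2}$. On a test point, the signal exceeds the combined noise when $G\gg\sqrt M\,G^{1/\sqrt2}$, that is, when $G^2\gg M^{2+\sqrt2}$. The relevant features survive while $G^2\ll D$. They fit the data at $G\approx1/\varepsilon$.

When $a_*<1$, decreasing $\varepsilon$ passes through four regimes. The numerals indicate their counterparts in Anguita et al.

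| Inherited scale | Regime | Behavior | Error |
|---|---|---|---|
| $a<\mu$ | Lazy (II) | Preactivations barely change | $1/2$ |
| $\mu<a<a_*$ | Collective | Many irrelevant neurons grow and together fit the data | $1/2$ |
| $a_*<a<1$ | Rich, pretraining-dependent (IV) | Relevant features are selected and survive | $0$ |
| $a>1$ | Rich, pretraining-independent (I) | Relevant features are overwritten | $1/2$ |

**Is This the Mechanism of the Diagonal Network?** In a diagonal network, selection comes from the growth of weight magnitudes. Here, under (2), we have $\|w_j\|^2=\varepsilon^2D+v_j^2$ with $v_j^2\le N\ll\varepsilon^2D$, so the magnitudes of the hidden weights are essentially constant. Selection comes from a small rotation toward the training inputs, whose speed is set by the gates.

**Would the Squared Error Reveal the Effect?** Under (2), every training margin is at least one, yet $\|f\|_{L^2}\le CN^{-7}$ (Appendix B). The squared test error therefore tends to that of the zero predictor while the classification error tends to zero.

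### 5.2. The Relative Scale of Initialization Determines the Regime

We complete the pipeline with a solvable pretraining stage. In the Gaussian model, give each neuron its own readout and its own task, and run gradient flow on
$$\tfrac12\,\mathbb E\big(v\,\sigma(w\cdot x)-\sigma(u_j\cdot x)\big)^2 .$$
In analogy with Anguita et al., define the absolute scale $c_{PT}=\|w\|^2+v^2$ and the relative scale $\lambda_{PT}=(\|w\|^2-v^2)/c_{PT}$ at initialization.

**Proposition 5.2.** *Suppose $|\lambda_{PT}|<1$, and initially $v>0$ and $w$ is not antiparallel to $u_j$. Then pretraining converges to $w=\varepsilon u_j$ and $v=1/\varepsilon$, where*
$$\varepsilon^2=\frac{\lambda_{PT}c_{PT}+\sqrt{\lambda_{PT}^2c_{PT}^2+4D}}{2D}.$$

*Proof.* This is the usual single-neuron computation (Tian, 2017). Let $n=\|w\|$, let $\phi$ be the angle between $w$ and $u_j$, and put $J(\phi)=(\sin\phi+(\pi-\phi)\cos\phi)/\pi$. After rescaling time,
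$$\dot v=n(\sqrt DJ-vn),\qquad \dot n=v(\sqrt DJ-vn),\qquad \dot\phi=-\frac{v\sqrt D}{\pi n}(\pi-\phi)\sin\phi .$$
Hence $n^2-v^2=\lambda_{PT}c_{PT}$ is conserved and $\phi$ is nonincreasing. The product $vn$ moves toward $\sqrt DJ(\phi)\in[\sqrt DJ(\phi(0)),\sqrt D]$. So $v$ and $n$ stay in a compact subset of $(0,\infty)$, which gives $\phi\to0$ and then $vn\to\sqrt D$. Solving for $\varepsilon^2=n^2/D$ gives the formula. ∎

All these initializations learn the same function during pretraining, but they fine-tune differently. A balanced initialization gives $a=\frac12$ for every $c_{PT}$. Taking $\lambda_{PT}c_{PT}=-D^a$ gives any exponent $a>\frac12$.

Suppose that $\frac12<a_*<1$, which corresponds to
$$M^{2+\sqrt2}\ll D\ll M^{4+2\sqrt2}.$$
By Theorem 5.1, balanced pretraining then leaves fine-tuning at chance, while a negative relative scale with $a_*<a<1$ gives vanishing error. This proves, in a nonlinear network, the benefit of a relatively small first layer that Anguita et al. predicted from the diagonal model.

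## 6. Conclusion

Fine-tuning a fully connected ReLU network can select pretrained features from logarithmically many examples. The relevant neurons must grow enough to outweigh all the others, but not so much that they overwrite their own features. In the Gaussian model, these requirements become compatible at $D=M^{2+\sqrt2}$.

Our analysis has several limits. It treats one hidden layer, the squared hinge loss, essentially noiseless labels and a zero readout, so regime (III) of Anguita et al. does not appear. Sharpness is proved for the Gaussian model with $N=D^{o(1)}$, and the critical exponents $a\in\{\mu,a_*,1\}$ are not resolved in general. Proposition 5.2 uses one readout per neuron. Deeper networks, and tasks that mix pretrained and new features, remain open.

## References

- Anguita, Locatello, Saxe, Mondelli, Mancini, Lippl, Dominé (2026). A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062.
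- Azulay et al. (2021). On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML.
- Boursier, Flammarion (2026). Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667.
- Boursier, Pillaud-Vivien, Flammarion (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939.
- Chua, Lei, Lee (2021). How fine-tuning allows for effective meta-learning. arXiv:2105.02221.
- Dayi, Chen (2024). Gradient dynamics for low-rank fine-tuning beyond kernels. arXiv:2411.15385.
- Declèves, Boursier, Flammarion (2026). Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS.
- Haussler (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. Artificial Intelligence 36.
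- Kamath, Montasser, Srebro (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT.
- Kumar, Raghunathan, Jones, Ma, Liang (2022). Fine-tuning can distort pretrained features and underperform out-of-distribution. arXiv:2202.10054.
- Lippl, Lindsey (2024). Inductive biases of multi-task learning and finetuning: multiple regimes of feature reuse. arXiv:2310.02396.
- Maennel, Bousquet, Gelly (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- Ng (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML.
- Tian (2017). An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. ICML.
- Town, Boursier, Lewis, Englert, Lazic (2026). Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097.
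- Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. COLT.

## Appendix A. Dynamics of a Single Neuron

Write $g_{ji}=g_j(x_i)$, $h_{ji}=w_j\cdot x_i$, and $\delta=\max_{i,i'}|x_i\cdot x_{i'}-\mathbf 1_{i=i'}|$. In this appendix we assume that $N$ is large, $|g_{ji}|\le N$ and $\delta\le N^{-3}$. The Gram matrix of the inputs then has spectrum in $[\frac12,\frac32]$. Define
$$b_{ji}(t)=\int_0^tv_jr_is_{ji},\qquad R_i(s,t)=\int_s^tr_i,\qquad \bar\varepsilon=\varepsilon N^2,\qquad Z_j=|v_j|+\|b_j\|+\bar\varepsilon .$$
We write $R_B$ for the restriction of $R$ to a set $B$ of examples.

By (1), $w_j=\varepsilon u_j+\sum_iy_ib_{ji}x_i$. Therefore
$$h_{ji}=\varepsilon g_{ji}+y_ib_{ji}+e_{ji},\qquad |e_{ji}|\le\delta\|b_j\|_1,\qquad \|h_j\|\le2Z_j. \tag{4}$$
Conservation of $\|w_j\|^2-v_j^2$ (Du et al., 2018), which is immediate from (1), gives
$$v_j^2=2\varepsilon\sum_iy_ib_{ji}g_{ji}+\Big\|\sum_iy_ib_{ji}x_i\Big\|^2. \tag{5}$$
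Since $\frac{d}{dt}\|v\|^2=2\sum_ir_iy_if(x_i)\le2\|r\|_1$, we also have
$$\|v(t)\|^2\le2\|R(0,t)\|_1. \tag{6}$$

The lemmas below concern one neuron, so we drop the index $j$. Changing the signs of $y$, $v$ and $b$ preserves the equations, so it suffices to treat one sign.

**Lemma A.1 (Upper growth rate).** *Suppose that on $[0,t]$ all $r_i\le1+\eta$, and $h_i<0$ outside a set containing at most $n$ examples of each class. With $\Omega=(1+\eta)\sqrt{(1+N\delta)n}$,*
$$|v(t)|\le\varepsilon N\Omega\sinh\Omega t,\qquad |b_i(t)|\le(1+\eta)\varepsilon Ne^{\Omega t}.$$

*Proof.* Let $I=\int_0^t|v|$. Then $|b_i|\le(1+\eta)I$, and (4) gives $\sigma(h_i)\le\varepsilon N+(1+\eta)(1+N\delta)I$. The two classes enter $\dot v$ with opposite signs, so $|\dot v|\le\Omega^2(\varepsilon N+I)$. Comparison with the linear equation gives $\varepsilon N+I\le\varepsilon N\cosh\Omega t$, and both bounds follow. ∎

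Call a neuron *aligned* with sign $o$ if $o\sum_iy_i\sigma(g_i)\ge1$. For such a neuron, let $A=\{i:y_i=o,\ g_i>0\}$.

**Lemma A.2 (Lower growth rate).** *Suppose the neuron is aligned and all $|r_i-1|\le N^{-3}$ on $[0,t]$. With $\omega^2=(1-5/N)|A|$,*
$$o\,v(t)\ge\frac{\varepsilon}{2\omega}\sinh\omega t .$$
*Moreover, $o\,b_i\ge0$ for all $i$, and $o\,b_i\ge\frac12\int_0^to\,v$ for $i\in A$.*

*Proof.* Take $o=1$ and $I=\int_0^tv$. Initially $\dot v\ge\varepsilon$. As long as $v\ge0$, all $b_i\ge0$ and $|e_i|\le(1+N^{-3})N\delta I$.

For $i\in A$, up to the first zero of $h_i$ we have $b_i\ge(1-N^{-3})I\ge|e_i|$. Hence $h_i\ge\varepsilon g_i$, and no such zero occurs. For every $i$, (4) gives
$$y_i\sigma(h_i)\ge\varepsilon y_i\sigma(g_i)+\mathbf 1_{i\in A}\,b_i-|e_i| .$$
Multiplying by $r_i$ and summing yields $\ddot I=\dot v\ge\varepsilon/2+\omega^2I$. Thus $v$ stays positive, and comparison proves the claim. ∎

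The next lemma measures time by accumulated residual, which lets us control infinite time intervals.

**Lemma A.3 (Growth per epoch).** *Suppose $h_i<0$ on $[s,t]$ for all $i\notin B$. If $\|R_B(s,t)\|\le1$, then $Z(t)\le50Z(s)$. In general,*
$$Z(t)\le50^{1+\|R_B(s,t)\|^2}Z(s).$$

*Proof.* Assume $\|R_B(s,t)\|\le1$. Let $V(\tau)=\max\{Z(s),\max_{[s,\tau]}|v|\}$ and $R_i=R_i(s,\tau)$. The coefficient $b_i$ changes by at most $VR_i$ on $B$ and is constant elsewhere. Hence $|h_i(\tau)|\le|h_i(s)|+V(R_i+\delta\sqrt N)$, and
$$\dot V\le V\sum_{i\in B}r_i\Big(\frac{|h_i(s)|}{Z(s)}+R_i+\delta\sqrt N\Big).$$
The sum integrates to at most $2+\frac12+\delta N\le3$. So $V\le e^3Z(s)$ and $Z(t)\le Z(s)+2V\le50Z(s)$.

In general, cut $[s,t]$ into consecutive *epochs* with $\|R_B\|=1$ and one remainder. The increments of $R_B$ have nonnegative entries, so there are at most $\|R_B(s,t)\|^2$ complete epochs. ∎

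**Lemma A.4 (Irreversibility).** *At all times,*
$$|v|\le2\|b\|+\bar\varepsilon,\qquad v\sum_ib_i\ge\tfrac12v^2-9\bar\varepsilon|v| .$$
*If $|v(t)|\ge100\bar\varepsilon$, then $|v(t')|\ge|v(t)|/4$ for all $t'\ge t$.*

*Proof.* By (5),
$$\tfrac12\|b\|^2-\tfrac{2\bar\varepsilon}{\sqrt N}\|b\|\le v^2\le\tfrac32\|b\|^2+\tfrac{2\bar\varepsilon}{\sqrt N}\|b\| . \tag{7}$$
The right inequality gives the first claim.

Suppose $v(t)>0$, and let $t_0$ be the last zero of $v$ before $t$. The left inequality gives $\|b(t_0)\|_1\le4\bar\varepsilon$. The entries of $\tilde b=b-b(t_0)$ are nonnegative and nondecreasing while $v$ remains positive. Hence
$$\sum_ib_i(t)\ge\|\tilde b(t)\|-4\bar\varepsilon\ge\|b(t)\|-8\bar\varepsilon\ge v(t)/2-9\bar\varepsilon,$$
which is the second claim.

Now let $v(t)\ge100\bar\varepsilon$. While $v$ remains positive, $\|b(t')\|\ge\|\tilde b(t)\|-4\bar\varepsilon\ge0.41\,v(t)$. Then (7) gives $v(t')^2\ge0.45\|b(t')\|^2\ge v(t)^2/16$. In particular, $v$ never returns to zero. ∎

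## Appendix B. Proof of Theorem 4.1

Constants depend only on $K,q,\varrho$. By enlarging the constant in (2), we may assume that $pN$ exceeds any such constant. Note that $k\le1/p\le N$ and $N^9/\sqrt D\le\varepsilon\le N^{-9}$.

**Step 1: The sample.** Fix a small $\eta\in(0,0.1)$, and put $n_-=(1-\eta)pN$ and $n_+=(1+\eta)qpN$. Call an example *private* to $j\in S$ if $j$ is the only relevant feature that fires on it. By Markov's inequality, Chernoff bounds and a union bound, the following hold with probability at least $1-C/N-1/M$:

- $\delta\le N^2/\sqrt D$ and $\sum_i\mathbb E_x(x\cdot x_i)^2\le N^2/D$.
- All $|g_{ji}|\le N$, and $|g_{ji}|>N^{-3}$ for $j\in S$.
- No example falls in the exceptional event of Definition 3.2.
- Each $j\in S$ has at least $n_-$ private examples.
- For $j\notin S$, the set $B_j=\{i:g_{ji}>-N^{-3}\}$ contains at most $n_+$ examples of each class.

Set
$$\omega=(1-2\eta)\sqrt{n_-},\qquad \Omega=(1+\eta)\sqrt{(1+N\delta)n_+},\qquad T=\omega^{-1}\log(N^4/\varepsilon).$$
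Since $\varrho>\sqrt q$, we can choose $\eta$ so that $\Omega\le\varrho\omega$.

Let $t_*$ be the first time at which $\|b_j\|_1=N^2$ for some $j$, or $\sum_{j\notin S}|v_j|\sigma(h_{ji})=\eta$ for some $i$. Steps 2–5 concern times up to $t_*$ and show that $t_*=\infty$.

**Step 2: The gates.** By (4), $|e_{ji}|\le\varepsilon N^{-3}/2$. If $g_{ji}\le-N^{-3}$, then $b_{ji}=0$ up to the first zero of $h_{ji}$, so $h_{ji}\le-\varepsilon N^{-3}/2$ until then. Such a gate therefore never opens.

Fix $j\in S$, and take $o_j=1$ by symmetry. This neuron can be active only on $A_j=\{i:g_{ji}>0\}$, where all labels are positive. Thus $v_j$ and $b_{ji}$ are nonnegative and nondecreasing, and
$$b_{ji}+\tfrac12\varepsilon N^{-3}\le h_{ji}\le b_{ji}+2\varepsilon N\qquad(i\in A_j).$$
Every relevant neuron contributes nonnegatively to every margin. Hence all $r_i\le1+\eta$, and
$$y_if(x_i)\ge v_jh_{ji}-\eta\qquad(i\in A_j). \tag{8}$$
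On examples private to $j$, we also have $y_if(x_i)\le v_jh_{ji}+\eta$.

**Step 3: Relevant neurons grow.** Let $T_j$ be the first time at which $v_j^2=\eta\omega/4$, and let $I=\int_0^tv_j$. Consider times $t\le T_j$ up to which $v_jh_{ji}<\eta$ on all examples private to $j$. These examples have $r_i\ge1-2\eta$ and $b_{ji}\ge(1-2\eta)I$. So
$$\ddot I\ge\omega^2\big(I+\tfrac12\varepsilon N^{-3}\big).$$
Multiplying by $\dot I$ and integrating gives $v_j\ge\omega I$. Consequently
$$v_jh_{ji}\le(1+\eta)v_j^2/\omega+2\varepsilon Nv_j\le\eta/2,$$
so the condition on private examples persists until $T_j$. Until then, $v_j\ge\frac12\varepsilon N^{-3}\omega\sinh\omega t$. At time $T$ this lower bound is at least $\omega N/8$. Hence $T_j\le T$ whenever $t_*\ge T$.

**Step 4: Residuals are integrable.** For $t\ge T_j$ and $i\in A_j$, monotonicity gives $v_jh_{ji}\ge\frac{\eta\omega}4R_i(T_j,t)$. By (8), $r_i$ vanishes once this quantity reaches $1+\eta$. Therefore
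$$R_i(T_j,t)\le\frac8{\eta\omega}\qquad(i\in A_j). \tag{9}$$
Also by (8), $\frac d{dt}v_j^2=2\sum_{i\in A_j}r_iv_jh_{ji}\le4\sum_{i\in A_j}r_i$. Thus
$$v_j^2\le\frac{\eta\omega}4+\frac{32N}{\eta\omega}\le N .$$
The first term on the right of (5) is nonnegative, so $\|b_j\|^2\le2N$.

**Step 5: Irrelevant neurons stay small.** Let $j\notin S$. Since $e^{\Omega T}\le N^4\varepsilon^{-\varrho}$ and $\Omega\le\sqrt N$, Lemma A.1 gives $Z_j\le N^6\varepsilon^{1-\varrho}$ up to time $T$.

Every example lies in $A_{j'}$ for some $j'\in S$. For $t\ge T$, (9) therefore gives
$$\|R_{B_j}(T,t)\|^2\le\frac{128\,n_+}{\eta^2\omega^2}\le\frac{128}{\eta^2}.$$
By Lemma A.3 and (2),
$$Z_j\le CN^6\varepsilon^{1-\varrho},\qquad \sum_{j\notin S}Z_j^2\le CN^{-6}. \tag{10}$$
Together with Step 4, this rules out both conditions defining $t_*$. So $t_*=\infty$.

The parameters are bounded and the residuals are integrable. By (1), the parameters converge, and the limiting residuals must be zero. In the limit, $v_j^2\ge\eta\omega/4\ge1$ for $j\in S$.

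**Step 6: Test points.** Since $\sigma$ is 1-Lipschitz,
$$\Big|f(x)-\varepsilon\sum_jv_j\sigma(g_j(x))\Big|\le\sum_j|v_j|\,\|b_j\|\,\Big(\sum_i(x\cdot x_i)^2\Big)^{1/2}.$$
The right side has $L^2$ norm at most $2N^3/\sqrt D\le2\varepsilon N^{-6}$. Put $\theta=\varepsilon\sum_{j\notin S}v_j\mathbb E\sigma(g_j)$. The covariance bound and (10) now give (3).

Outside an event of probability at most $N^{-2}+kKN^{-2}\le C/N$, we have $y\sum_{j\in S}v_j\sigma(g_j)\ge N^{-2}$. Chebyshev's inequality and (3) then bound the error by $C/N$.

With $M^2$ in place of $M$ in (2), the first bound in (10) gives $|\theta|/\varepsilon\le CN^{-3}$, so $\theta$ can be replaced by zero. In either case, $\|f\|_{L^2}\le C\varepsilon(N^{3/2}+\sqrt M)\le CN^{-7}$. ∎

## Appendix C. Proof of Theorem 5.1(b)–(d)

Here $\varrho=1/\sqrt2$, so $a_*=\mu/(1-\varrho)$. We write $X\lesssim Y$ for $X\le D^{o(1)}Y$, uniformly in time and over neurons, and $X\approx Y$ when both directions hold. Constant predictions give $\mathcal E\le\frac12$, so only lower bounds are needed.

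### C.1. The Sample

Since $\sum_iy_i/\sqrt N$ is tight, it suffices to condition on labels for which it is bounded by an arbitrary fixed constant. Then, for some $c_0>0$, the following hold with probability tending to one.

1. $\delta\lesssim D^{-1/2}$ and all $|g_{ji}|\le N$.
2. Both relevant neurons are aligned, and their sets $A_j$ are the two classes.
3. For each irrelevant $j$, the sets $\{i:g_{ji}>0\}$ and $\{i:g_{ji}>-N^{-3}\}$ contain $(\frac14+o(1))N$ examples of each class.
4. Let $H$ be the set of aligned neurons in $\{2,\dots,m\}$. Each example lies in $A_j$ for at least $c_0M$ neurons $j\in H$.
5. $\sum_{j=2}^m\big(\sum_i\kappa_i\sigma(g_{ji})\big)^2\ge c_0M\|\kappa\|^2$ for all $\kappa\in\mathbb R^N$.

Items 1–3 are standard concentration bounds, using $N/\log M\to\infty$.

For item 4, note that $i\in A_j$ if $g_{ji}>0$ and $y_i\sum_{i'\ne i}y_{i'}\sigma(g_{ji'})\ge1$. By the central limit theorem, this event has probability bounded below. These events are independent across $j$, so Hoeffding's inequality and a union bound over $i$ apply.

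For item 5, the second-moment matrix of $(\sigma(g_{ji}))_i$ dominates $\operatorname{Var}(\sigma(g_2))I$. Its empirical version differs from it by $\lesssim M^{-1/2}$ in operator norm, because $N=D^{o(1)}$.

### C.2. Two Criteria for Chance Performance

Fix $c>0$. Call a state of the flow

- *swamped* if $\max_j|v_j|\le D^{-c}\|v\|$ and $\|b_j\|\le\varepsilon D^{1/2-c}$ for all irrelevant $j$;
- *erased* if $|v_j|\ge\varepsilon D^{1/2+c}$ for both relevant $j$.

**Lemma C.1.** *Uniformly over swamped or erased states, $\mathcal E(f)\ge\frac12-o(1)$.*

*Proof.* Let $P$ be the projection onto the span of the training inputs. For a test point $x$,
$$w_j\cdot x=\varepsilon g_j+\xi_j,\qquad \xi_j=\sum_iy_ib_{ji}\,x_i\cdot Px .$$
The variable $\xi_j$ is centered Gaussian, with variance between $\|b_j\|^2/(2D)$ and $2\|b_j\|^2/D$.

The cross-covariance between the standard Gaussian vectors $g=(g_1,\dots,g_m)$ and $\sqrt DPx$ has squared Frobenius norm at most $2mN^3/D=o(1)$. Their mutual information is thus $o(1)$. By Pinsker's inequality, we may treat them as independent at a cost of $o(1)$ in every probability.

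Delete the term $\varepsilon g_j$ from the preactivation of neuron $1$, and then from that of neuron $-1$. The resulting function $f^0$ is independent of $y$, so it has error $\frac12$ at every threshold. On the event $|g_1|\le\log D$, the deletion at $j$ changes the output by at most $\Delta_j=\varepsilon|v_j|\log D$. We show that the deletions change the prediction with probability $o(1)$, uniformly in $\theta$.

*Swamped states.* We may assume $v\ne0$. With probability $1-o(1)$, all irrelevant neurons have $|\xi_j|\le\varepsilon$. Given such a value of $Px$, the function $f^0$ is a constant plus the independent terms
$$Y_l=v_l\sigma(\varepsilon g_l+\xi_l)+v_{-l}\sigma(-\varepsilon g_l+\xi_{-l}),\qquad 2\le l\le m .$$
The term $Y_l$ has slope $\varepsilon v_l$ on $g_l>1$ and slope $-\varepsilon v_{-l}$ on $g_l<-1$. So its variance is at least a constant times $\varepsilon^2(v_l^2+v_{-l}^2)$. As it is Lipschitz, its third absolute central moment is at most $C\varepsilon^3(|v_l|+|v_{-l}|)^3$. The Berry–Esseen theorem gives
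$$\mathbb P\big(|f^0-\theta|\le\Delta_1+\Delta_{-1}\,\big|\,Px\big)\le C\log D\;\frac{\max_j|v_j|}{\|v\|}=o(1).$$

*Erased states.* Consider the deletion at a relevant neuron $j$, and let $\tilde f$ be the function just after it. On the event $|g_1|\le\log D$, nothing changes if $\xi_j\le-\varepsilon\log D$. Lemma A.4 gives $\|b_j\|\ge|v_j|/3$, so $\mathbb P(|\xi_j|\le\varepsilon\log D)=o(1)$. It remains to bound $\mathbb P(\xi_j>0,\ |\tilde f-\theta|\le\Delta_j)$.

Choose $\bar x$ in the span of the inputs with $x_i\cdot\bar x=y_i$ for all $i$. Then $\|\bar x\|^2\le2N$. Condition on $g$ and on the component of $Px$ orthogonal to $\bar x$, and write the remaining component as $\tau\bar x$. The Gaussian variable $\tau$ has density at most $\sqrt{2ND}$.

An active neuron $l$ contributes $v_l\sum_ib_{li}$ to $\partial_\tau\tilde f$. By Lemma A.4, this is at least $-41\bar\varepsilon^2$ for every $l$, and at least $v_j^2/4$ for $l=j$. On the half-line where $\xi_j>0$, we therefore have
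$$\partial_\tau\tilde f\ge v_j^2/4-41M\bar\varepsilon^2\ge v_j^2/8 .$$
The required probability is at most $16\sqrt{2ND}\,\Delta_j/v_j^2\lesssim D^{-c}$. ∎

### C.3. The Lazy Regime

Let $a<\mu$ and $R=R(0,t)$. As long as $\|R\|\le D^{-(\mu-a)/2}$, Lemma A.3 gives $Z_j\lesssim\varepsilon$. Integrating (1) then gives, in turn,
$$|v_j|\lesssim\varepsilon\|R\|,\qquad \|b_j\|\lesssim\varepsilon\|R\|^2,\qquad \Big|v_j-\varepsilon\sum_iy_iR_i\sigma(g_{ji})\Big|\lesssim\varepsilon\|R\|^3 .$$
By item 5, $\|v\|\gtrsim\varepsilon\sqrt M\|R\|$. Combined with (6), this gives $\|R\|\lesssim D^{-(\mu-a)}$. So the assumed bound holds for all time, and the state is always swamped.

### C.4. The Growth Phase

From now on $a>\mu$. Let $G(t)=e^{t\sqrt{N/2}}$, define $t_z$ by $G(t_z)=D^z$, and put
$$z_1=\min\Big\{\frac a2,\ \frac{a-\mu}{2\varrho}\Big\}.$$
The second entry is smaller exactly when $a<a_*$.

Fix $0<z<\min(z_1,0.6)$. We claim that on $[0,t_z]$,
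$$\begin{aligned}
|v_j|&\approx\varepsilon tG, & Z_j&\lesssim\varepsilon G && (j=\pm1),\\
|v_j|&\lesssim\varepsilon tG^\varrho, & Z_j&\lesssim\varepsilon G^\varrho && (j\ne\pm1),\\
|v_j|&\gtrsim\varepsilon tG^\varrho &&&& (j\in H).
\end{aligned}\tag{11}$$

To see this, stop the flow when some $|f(x_i)|$ reaches $N^{-3}$, or when $|e_{ji}|$ reaches $\varepsilon N^{-3}/2$ for some irrelevant $j$. Until then, irrelevant gates with $g_{ji}\le-N^{-3}$ stay closed, as in Step 2 of Appendix B. Lemmas A.1 and A.2 then give (11), because a relative error $o(1)$ in a growth rate costs only a factor $D^{o(1)}$. In turn, (11) implies
$$|f(x_i)|\lesssim D^{2z-a}+D^{\mu+2\varrho z-a},\qquad |e_{ji}|\lesssim\varepsilon D^{0.6\varrho-1/2}\quad(j\neq\pm1).$$
All three exponents are negative, so the flow is not stopped by time $t_z$. This proves the claim.

By (11), $\max_j|v_j|/\|v\|\lesssim G^{1-\varrho}/\sqrt M$ for $t>0$. Hence, if also $z<a_*/2$, the state is swamped throughout $[0,t_z]$.

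### C.5. Erasure

Suppose $z_1>\frac12$. Choose $z\in(\frac12,\min(z_1,0.6))$, and if $a_*>1$ also require $z<a_*/2$. By (11) and Lemma A.4, both relevant neurons have $|v_j|\gtrsim\varepsilon D^z$ for all $t\ge t_z$. The state is then erased, which gives (c).

If $a_*>1$, the state is swamped at all earlier times, which gives (d). Since $z_1>\frac12$ forces $a>1$, the hypothesis of (b) implies $a_*>1$, so (b) follows too.

### C.6. The Collective Regime

Suppose $z_1\le\frac12$. If $a\ge a_*$, then $a_*\le a=2z_1\le1$, and none of (b)–(d) applies. So assume $a<a_*$, which gives $z_1=(a-\mu)/(2\varrho)<a_*/2$. We show that the state is swamped at all times.

Fix a small $\iota>0$, and set $z=z_1-\iota$, $T=t_z$ and $U=\varepsilon D^{\varrho z}$. Section C.4 covers $[0,T]$. We have $MU^2\approx D^{-2\varrho\iota}$. By (11) and Lemma A.2, at time $T$ every $j\in H$ satisfies
$$|v_j|\approx Z_j\approx U,\qquad |b_{ji}|\gtrsim U\quad(i\in A_j).$$

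Divide $[T,\infty)$ into consecutive epochs with $\|R\|=1$, allowing a final incomplete epoch of infinite length. Let $n_0=\lceil8\iota c_0^{-1}\log D\rceil$. By Lemma A.3, during the first $n_0$ epochs every $Z_j$ grows by a factor $\lesssim D^{C_0\iota}$, where $C_0=8c_0^{-1}\log50$. For small $\iota$, it follows that there is $c'>0$ with
$$\varepsilon N+|e_{ji}|\le UD^{-c'}\qquad(j\in H)$$
throughout these epochs.

Take $j\in H$, aligned with positive sign by symmetry. While $v_j>0$, all $b_{ji}$ are nonnegative and nondecreasing. So the gates on $A_j$ stay open, and $\sigma(h_{ji})\le UD^{-c'}$ on the negative class. Hence
$$\dot v_j\ge\sum_{i\in A_j}r_ib_{ji}-UD^{-c'}\|r\|_1 .$$
Over $n_0$ epochs, the last term integrates to at most $UD^{-c'}\sqrt Nn_0=o(v_j(T))$. Thus $v_j$ stays positive, and $v_j(\tau)\ge(1-o(1))v_j(s)$ whenever $s\le\tau$ lie in these epochs.

In a complete epoch $[s,t]$, we therefore have $b_{ji}(\tau)\ge(1-o(1))v_j(s)R_i(s,\tau)$ on $A_j$. Integrating gives
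$$\log\frac{v_j(t)}{v_j(s)}\ge\log\Big(1+\tfrac12\|R_{A_j}(s,t)\|^2-o(1)\Big)\ge\tfrac14\|R_{A_j}(s,t)\|^2-o(1).$$
By item 4, the average of $\|R_{A_j}(s,t)\|^2$ over $j\in H$ is at least $c_0$. Each complete epoch thus raises the average of $\log v_j^2$ over $H$ by at least $c_0/4$.

If $n_0$ epochs were completed, Jensen's inequality would give
$$\|v\|^2\gtrsim MU^2e^{c_0n_0/4}\gtrsim D^{2(1-\varrho)\iota}.$$
But (6) gives $\|v\|^2\le4NT+2\sqrt Nn_0\lesssim1$, a contradiction.

So fewer than $n_0$ epochs are ever completed, and the estimates above hold for all $t\ge T$:
$$\frac{\max_j|v_j|}{\|v\|}\lesssim D^{(1-\varrho)z-\mu/2+C_0\iota},\qquad \|b_j\|\lesssim\varepsilon D^{\varrho z+C_0\iota}\quad(j\ne\pm1).$$
Since $(1-\varrho)z_1<\mu/2$ and $\varrho z_1<\frac12$, the state is swamped once $\iota$ is small enough. Lemma C.1 completes the proof. ∎
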